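\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prep}{\mathbf{p}^{\mathrm{rep}}}
\newcommand{\Neq}{N^{\mathrm{eq}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Networks of zero-determinant strategies in repeated multiplayer social dilemmas with discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated multiplayer game, a zero-determinant (ZD) strategy ties a player's payoff to a weighted average of the payoffs of her co-players. When all players use ZD strategies, their weights form a directed network. We ask how much a well-chosen network can shorten the game that is needed for full cooperation to be an equilibrium in memory-one ZD strategies. The setting is any symmetric social dilemma with $n\geq3$ players in which full cooperation maximizes the group payoff. We characterize the fully cooperative Nash and subgame perfect ZD equilibria by the hitting times of a random walk on the network. A new hitting time inequality then shows that equal weights need at most $2-2/n$ times as many expected rounds as the best network. This constant is sharp for every $n$, and reversible networks give no gain. For public goods games with linear or convex benefits we find the exact threshold, and show that only networks whose extra weight lies on a directed cycle through all players attain it. In the linear game, below this threshold nobody ever cooperates in any Nash equilibrium in which every player enforces a linear payoff relation, whatever their memory.
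\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{R}{eciprocity} between two individuals leaves no doubt about whose behavior is to be answered. In a larger group this becomes a choice: one can respond to the group as a whole, or mainly to a few of its members. The theory of zero-determinant (ZD) strategies has a parameter for this choice. Press and Dyson \cite{press} found that a player of the repeated prisoner's dilemma can impose a linear relation on the two payoffs. In the multiplayer versions of their result \cite{hilbe14,pan}, the opponent's payoff is replaced by a \emph{weighted} average of the payoffs of the co-players.

If the game ends after each round with a fixed probability, a relation can be enforced only when the expected number of rounds is large enough. This was studied for two players in \cite{hilbe15,ichinose}. Govaert and Cao \cite{gc} derived the threshold discount factors for multiplayer social dilemmas with arbitrary weights. Later work treats games that need a quorum of cooperators \cite{frieswijk}, the consistency of relations enforced by different players \cite{ueda}, and the least discount factor at which one player with unrestricted memory can enforce a given relation \cite{dimou}.

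Less is known about equilibria. Hilbe, Wu, Traulsen and Nowak \cite{hilbe14} determined when a group that shares one ZD strategy with \emph{equal} weights is in Nash equilibrium. In \cite{gc} this condition was combined with the thresholds to find how long a game must be for such an equilibrium to exist, and subgame perfection was left as an open question. The restriction to equal weights looks harmless. The game is symmetric, asymmetric alliances are known to be no stronger than symmetric ones \cite{alliances}, and equal weights minimize the threshold of every generous slope (Proposition \ref{prop:sym} below).

We show that the restriction does have a price, and we determine the largest price it can have. Consider a symmetric social dilemma with $n\geq3$ players in which full cooperation maximizes the group payoff, and let each player choose her own memory-one ZD strategy. If the resulting play is fully cooperative, the slopes and weights define a random walk on the set of players. The profile is a Nash equilibrium exactly when this walk, started uniformly, reaches each player in mean time at most one. The same hitting times decide subgame perfection, which answers the question of \cite{gc} for these profiles. Our main result is that equal weights need at most $2-2/n$ times as many expected rounds as the best network, and that no smaller constant is valid for all such dilemmas. In public goods games with linear or convex benefits we also find all optimal networks. In the linear game the optimum is easy to describe: the players form a circle, and each copies the last action of one neighbor.

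Tit-for-tat along a directed cycle goes back to Boyd and Richerson \cite{boyd}, whose model was extended to general networks in \cite{masuda}. There, help is passed along the edges of a given network. Wolitzky \cite{wolitzky} studies public goods under a given monitoring network and unrestricted strategies. Here everyone affects and observes everyone, and the network is a part of the strategies. On the probabilistic side, Hamiltonian cycles are known to minimize the average hitting time among chains with a uniform stationary distribution and a given mean jump rate \cite{litvak,borkar}; see also \cite{levene}. Our appendices use a discounted form of the counting argument in \cite{borkar}. The main result needs more, namely a bound that holds for every stationary distribution and improves when the walk branches. We have not found such a bound in the literature, and prove one in Theorem \ref{thm:hit}.

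Section \ref{sec:prelim} fixes the model, and Section \ref{sec:rates} rewrites ZD strategies in terms of jump rates. Equilibria are characterized in Section \ref{sec:eq} and their thresholds are compared in Section \ref{sec:thr}. Section \ref{sec:app} treats the public goods and snowdrift games. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Symmetric multiplayer games}
In each round, each of $n\geq3$ players cooperates ($C$) or defects ($D$). A player with $z$ cooperating co-players earns $a_z$ if she cooperates and $b_z$ if she defects. For a round with $m$ cooperators in total, define the advantage of a defector and the average loss of the group by
\begin{align*}
\Delta_m&=b_m-a_{m-1}, &&1\leq m\leq n-1,\\
L_m&=a_{n-1}-\frac{ma_{m-1}+(n-m)b_m}{n}, &&0\leq m\leq n,
\end{align*}
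with $a_{-1}=b_n=0$ and $\Delta_0=\Delta_n=0$. Note that $L_n=0$. The next two assumptions are in force throughout.

\begin{assumption}[Social dilemma \cite{hilbe14,gc}]\label{ass:sd}
The payoffs $a_z$ and $b_z$ are nondecreasing in $0\leq z\leq n-1$, $\Delta_m>0$ for $1\leq m\leq n-1$, and $L_0=a_{n-1}-b_0>0$.
\end{assumption}

\begin{assumption}[Full cooperation is efficient]\label{ass:eff}
$L_m\geq0$ for all $m$.
\end{assumption}

\begin{example}[Public goods game]\label{ex:pgg}
Cooperation costs $c>0$, and $m$ cooperators create a benefit $B_m$ for every player. Thus $a_z=B_{z+1}-c$ and $b_z=B_z$. We take $B$ nondecreasing and convex, with $B_0=0$, $B_n>c$ and
\[
\theta:=(B_n-B_{n-1})/c<1.
\]
Convexity gives $\theta\geq B_n/(nc)>1/n$. Here $\Delta_m=c$, and $L_m=B_n-c-B_m+mc/n$ is concave in $m$ with $L_0>0=L_n$, so both assumptions hold. The \emph{linear} game has $B_m=rcm/n$ with $1<r<n$, so that $\theta=r/n$.
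\end{example}

\begin{example}[Multiplayer snowdrift game]\label{ex:snow}
Let $b>c>0$, $a_z=b-c/(z+1)$, $b_0=0$, and $b_z=b$ for $z\geq1$. Then $\Delta_m=c/m$ for $1\leq m\leq n-1$, $L_0=b-c/n$, and $L_m=0$ for $m\geq1$.
\end{example}

\subsection{Strategies}
All actions are observed. After each round the game continues with probability $\delta\in(0,1)$, so the expected number of rounds is
\[
N=\frac{1}{1-\delta}.
\]
Let $v(t)$ be the distribution of the action profile $\sigma\in\{C,D\}^n$ in round $t$, and let $\mathbf{v}=(1-\delta)\sum_{t\geq0}\delta^tv(t)$. If $g^i=(g^i_\sigma)$ lists the single-round payoffs of player $i$, her payoff in the repeated game is $\pi^i=g^i\cdot\mathbf{v}$. We write $\bar g$ and $\bar\pi$ for the averages over all $n$ players.

A memory-one strategy consists of a probability $p_0$ of cooperating in the first round and a vector $\mathbf{p}=(p_\sigma)$ of probabilities of cooperating after each profile. Let $\prep_\sigma$ be $1$ if the player cooperates in $\sigma$, and $0$ otherwise.

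\begin{lemma}[{\cite[Lemma 1]{gc}}]\label{lem:akin}
If a player uses $(p_0,\mathbf{p})$, then for all strategies of her co-players
$(\delta\mathbf{p}-\prep)\cdot\mathbf{v}=-(1-\delta)p_0$.
\end{lemma}

\begin{definition}[ZD strategy \cite{gc}]
A memory-one strategy of player $i$ is a ZD strategy if, for some $\phi\neq0$, slope $s$, baseline $l$, and real weights $w_{ij}$ with $\sum_{j\neq i}w_{ij}=1$,
\begin{multline}\label{eq:zd}
\delta\mathbf{p}=\prep+\phi\Big[sg^i-\sum_{j\neq i}w_{ij}g^j+(1-s)l\one\Big]\\-(1-\delta)p_0\one .
\end{multline}
\end{definition}

By Lemma \ref{lem:akin}, such a strategy enforces $\sum_{j\neq i}w_{ij}\pi^j=s\pi^i+(1-s)l$. Call a memory-one strategy \emph{nice} if $p_0=p_{(C,\dots,C)}=1$. A group of memory-one players cooperates in every round with probability one exactly when all their strategies are nice.

\begin{definition}[Cooperative ZD equilibrium]
A cooperative ZD equilibrium is a profile of nice ZD strategies in which no player can gain by switching to any other strategy, of any memory. It is \emph{uniform} if all players use the same $\phi,s,l$ and all weights are $1/(n-1)$.
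\end{definition}

\section{ZD strategies as jump rates}\label{sec:rates}
It is convenient to merge the slope $s_i$ and the weights of player $i$ into the \emph{rates}
\begin{equation}\label{eq:rates}
q_{ij}=\frac{w_{ij}}{1-s_i}-\frac1n,\qquad j\neq i.
\end{equation}
Write $q_i(Z)=\sum_{j\in Z}q_{ij}$ and $|q_i|=\sum_{j\neq i}q_{ij}$. The slope is recovered from
\begin{equation}\label{eq:slope}
\frac{1}{1-s_i}=|q_i|+\frac{n-1}{n}.
\end{equation}
Let $Z$ be the set of cooperating co-players of $i$, let $z=|Z|$, and let $Z^c$ be the set of her defecting co-players. Put
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho^C(Z)&=q_i(Z^c)\Delta_{z+1}-L_{z+1},\\
\rho^D(Z)&=q_i(Z)\Delta_z+L_z.
\end{aligned}
\end{equation}
Up to the factor $1-s_i$, these are the functions of the same name in \cite{gc} for $l=a_{n-1}$. The next lemma restates the feasibility conditions of that paper in the new coordinates.

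\begin{lemma}[Nice ZD strategies]\label{lem:nice}
The nice ZD strategies of player $i$ are exactly the strategies with $p_0=1$ and
\begin{equation}\label{eq:p}
p_{C,Z}=1-\frac{\chi\rho^C(Z)}{N-1},\qquad p_{D,Z}=\frac{\chi\rho^D(Z)-1}{N-1},
\end{equation}
where $\chi>0$ and the rates $q_{ij}\geq0$ satisfy, for all $Z$,
\begin{equation}\label{eq:feas}
0\leq\chi\rho^C(Z)\leq N-1,\qquad 1\leq\chi\rho^D(Z)\leq N.
\end{equation}
Such a strategy has $l=a_{n-1}$, it determines $\chi$ and the rates uniquely, and $q_{ij}\geq L_{n-1}/\Delta_{n-1}$.
\end{lemma}

\begin{IEEEproof}
Take a nice ZD strategy. At $(D,\dots,D)$, equation \eqref{eq:zd} gives $\phi(1-s)(l-b_0)\geq1-\delta$, so $s\neq1$. At $(C,\dots,C)$ it then gives $l=a_{n-1}$. Hence $\chi:=N\phi(1-s)>0$. The bracket in \eqref{eq:zd} equals $-(1-s)f^i$, where
\[
f^i=\sum_{j\neq i}q_{ij}(g^j-g^i)+\bar g-a_{n-1}\one .
\]
So \eqref{eq:zd} reads
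\begin{equation}\label{eq:zd2}
\delta\mathbf{p}-\prep=-(1-\delta)(\chi f^i+\one).
\end{equation}
The entries of $f^i$ are $\rho^C(Z)$ where $i$ cooperates and $-\rho^D(Z)$ where she defects. This gives \eqref{eq:p}, and \eqref{eq:feas} says that these numbers lie in $[0,1]$. The entry $p_{D,\emptyset}$ determines $\chi$. For $Z^c=\{j\}$ we have $\rho^C(Z)=q_{ij}\Delta_{n-1}-L_{n-1}$, which determines $q_{ij}$ and gives its lower bound.

Conversely, $\chi$ and the rates define $s$, the weights and $\phi$ through \eqref{eq:slope}, \eqref{eq:rates} and $\chi=N\phi(1-s)$. The strategy \eqref{eq:p} then satisfies \eqref{eq:zd}. It is nice because $\rho^C(Z)=0$ for $Z^c=\emptyset$.
\end{IEEEproof}

Condition \eqref{eq:feas} stays true when $N$ increases. It also shows that unequal weights do not help a single player to enforce a slope in a shorter game.

\begin{proposition}[Symmetrization]\label{prop:sym}
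If \eqref{eq:feas} holds for the rates $q_{ij}$, then it holds with the same $\chi$ and $N$ for the equal rates $|q_i|/(n-1)$, which have the same slope.
\end{proposition}

\begin{IEEEproof}
For fixed $\chi$ and $N$, the rate vectors that satisfy \eqref{eq:feas} form a convex set that is invariant under permutations of the co-players. Average over these permutations.
\end{IEEEproof}

\section{Equilibria of ZD strategies}\label{sec:eq}
The weights do matter for incentives, because they determine how a defection spreads through the group.

\begin{problem}[The equilibrium problem]
Which profiles of nice ZD strategies are Nash equilibria, and which are subgame perfect?
\end{problem}

Given such a profile, let $X_t$ be the continuous-time Markov chain on the players that jumps from $i$ to $j$ at rate $q_{ij}$. Its generator $Q$ acts by $(Qx)_i=\sum_{j\neq i}q_{ij}(x_j-x_i)$. The time of this chain is auxiliary and does not count rounds. Let $\tau_k=\inf\{t\geq0:X_t=k\}$, and define
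\[
T_k=\frac1n\sum_{j=1}^n\E_j\tau_k\in(0,\infty].
\]

\begin{theorem}[Characterization of equilibria]\label{thm:eq}
Under Assumptions \ref{ass:sd} and \ref{ass:eff}, consider a profile of nice ZD strategies.
\begin{enumerate}
\item[(a)] If $T_k<\infty$ and player $k$ alone switches to an arbitrary strategy, then
\begin{equation}\label{eq:dev}
\pi^k-a_{n-1}=(T_k-1)(a_{n-1}-\bar\pi).
\end{equation}
\item[(b)] The profile is a Nash equilibrium if and only if $T_k\leq1$ for all $k$.
\item[(c)] It is subgame perfect if and only if $T_k\leq1$ for all $k$ and every player with $T_k<1$ cooperates unconditionally.
\end{enumerate}
\end{theorem}

Thus the payoffs and the discount factor decide, through \eqref{eq:feas}, which rates are available. Whether available rates give a Nash equilibrium depends on the rates alone.

\begin{remark}\label{rem:uniform}
If all rates equal $\kappa>0$, then $T_k=(n-1)/(n\kappa)$. The Nash condition is $\kappa\geq(n-1)/n$, which by \eqref{eq:slope} is the condition $s\geq(n-2)/(n-1)$ of \cite{hilbe14}. By part (c), unless the players cooperate unconditionally, only the endpoint $s=(n-2)/(n-1)$ is subgame perfect. There every player is indifferent after every history, as in the two-player equilibria of \cite{ely}.
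\end{remark}

\section{Thresholds on the expected number of rounds}\label{sec:thr}
Let $N^*$ be the infimum of the values of $N$ for which a cooperative ZD equilibrium exists, and let $\Neq$ be the infimum for uniform equilibria. Both are finite, because large equal rates give $\rho^C\geq0$, $\rho^D>0$ and $T_k\leq1$. The corresponding threshold discount factors are $1-1/N^*$ and $1-1/\Neq$.

\begin{problem}[The network problem]
How much smaller than $\Neq$ can $N^*$ be, and which networks produce a gain?
\end{problem}

\begin{theorem}[The price of equal weights]\label{thm:main}
Under Assumptions \ref{ass:sd} and \ref{ass:eff}, suppose that a cooperative ZD equilibrium exists with $N$ expected rounds.
\begin{enumerate}
\item[(a)] A uniform equilibrium exists with $(2-2/n)N$ expected rounds. Consequently
\begin{equation}\label{eq:main}
N^*\leq\Neq\leq\Big(2-\frac2n\Big)N^*.
\end{equation}
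\item[(b)] If the chain of the given equilibrium is reversible, a uniform equilibrium exists with $N$ expected rounds.
\item[(c)] For every $n\geq3$ both bounds in \eqref{eq:main} are sharp. The ratio $\Neq/N^*$ equals $1$ in the snowdrift game, and tends to $2-2/n$ in the linear public goods game as $r\downarrow1$.
\end{enumerate}
\end{theorem}

Part (b) applies, for instance, when the players share a slope and $w_{ij}=w_{ji}$. A gain therefore requires a net circulation in the network.

The proof of (a) takes one player of the given equilibrium, equalizes her rates, and scales them up until they reach $(n-1)/n$. Scaling can increase $\rho^C$ more than proportionally. How much more is controlled by her largest rate, and the control is weakest when her rates are spread out. We therefore need to know that a walk with spread-out rates is slower than a cycle, so that less scaling is required. The next result gives the right amount.

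\begin{theorem}[Hitting times of branching walks]\label{thm:hit}
Consider an irreducible chain on $n$ states with rates $q_{ij}$ and stationary distribution $\mu$. Let $\gamma_i=\sum_{j\neq i}(q_{ij}/|q_i|)^2$. Then
\begin{equation}\label{eq:hit}
\frac1n\sum_kT_k\geq\frac{2(n-1)}{\sum_i\mu_i|q_i|(3+\gamma_i)}.
\end{equation}
If the chain is reversible, then also
\begin{equation}\label{eq:hitrev}
\frac1n\sum_kT_k\geq\frac{(n-1)^2}{n\sum_i\mu_i|q_i|}.
\end{equation}
\end{theorem}

The number $\gamma_i\leq1$ is the probability that two independent jumps from $i$ land on the same state. A directed cycle with constant rate gives equality in \eqref{eq:hit}. The bound \eqref{eq:hitrev} is a variant of a standard estimate for reversible chains \cite[Ch.~3]{aldous}, and is included for completeness.

\section{Applications to multiplayer social dilemmas}\label{sec:app}
For the two examples the network problem can be solved exactly. The appendices contain the proofs.

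\begin{proposition}[Optimal networks for public goods]\label{prop:pgg}
In the game of Example \ref{ex:pgg}, let $\alpha\in(0,1)$ be the solution of
\begin{equation}\label{eq:alpha}
1+\alpha+\dots+\alpha^{n-1}=1/\theta.
\end{equation}
Then
\begin{equation}\label{eq:pggN}
N^*=\frac{c(n\theta-1)}{(B_n-c)(1-\alpha)}<\Neq=\frac{c(n-2+\theta)}{B_n-c}.
\end{equation}
At $N=N^*$ there are exactly $(n-1)!$ cooperative ZD equilibria, one for each directed cycle through all players, and all are subgame perfect. Their rates are $\theta-1/n$, increased by $\alpha(n\theta-1)/(1-\alpha)$ on the edges of the cycle.

In the linear game the threshold discount factor is $\alpha$. At this threshold each player starts with $C$ and then copies the previous action of her successor on the cycle.
\end{proposition}

Take the linear game with $n=5$ and $r=2$, the numerical example of \cite{gc}. Uniform equilibria need $s\geq3/4$ and $\delta\geq12/17\approx0.706$. The cycle needs $\delta\approx0.644$. It has slope $0.707$, with weight $0.648$ on one co-player and $0.117$ on each of the others. For $n=20$ and $r=1.5$, the expected number of rounds falls from $36.15$ to about $22$.

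One might hope to go below this threshold by settling for partial cooperation, or by using longer memory as in \cite{dimou}. In the linear game neither helps. Say that a strategy of any memory \emph{enforces a linear relation} if some nonzero linear combination of $\pi^1,\dots,\pi^n$ takes the same value for all strategies of the co-players. This includes all generous, extortionate and equalizer ZD strategies.

\begin{proposition}[No cooperation below the threshold]\label{prop:none}
In the linear public goods game, let $\delta<\alpha$. In every Nash equilibrium in which each player's strategy enforces a linear relation, all players defect in all rounds with probability one.
\end{proposition}

The restriction on strategies is essential. Grim trigger, for example, is an equilibrium of the linear game as soon as $\delta\geq(n-r)/(r(n-1))$.

\begin{remark}
Suppose that each player may condition only on her own action and on those of her out-neighbors in a given digraph. Take the linear game with $\delta=1/2$ and $r=n/(2-2^{1-n})$, so that $\alpha=\delta$. By Proposition \ref{prop:pgg}, a cooperative ZD equilibrium that respects the digraph exists exactly when the digraph has a Hamiltonian cycle. Deciding this is NP-hard \cite{karp}.
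\end{remark}

The snowdrift game lies at the other extreme.

\begin{proposition}[Optimal networks for the snowdrift game]\label{prop:snow}
In the game of Example \ref{ex:snow}, $N^*=\Neq=n$. At $N=n$, every nice ZD strategy has equal weights.
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:eq}}
We treat the whole game and its subgames together, with payoffs computed from the start of the subgame. Let $\ell=a_{n-1}-\bar\pi$, which is nonnegative by Assumption \ref{ass:eff}. Suppose that player $i$ defects with probability $d_i$ in the first round of the subgame, and follows her vector $\mathbf{p}$ afterwards. Let $\chi_i$ be her constant in Lemma \ref{lem:nice}. Lemma \ref{lem:akin} and \eqref{eq:zd2} give $\chi_if^i\cdot\mathbf{v}+1=1-d_i$. With $\pi=(\pi^1,\dots,\pi^n)$, this is
\begin{equation}\label{eq:poisson}
(Q\pi)_i=\ell-u_i,\qquad u_i:=d_i/\chi_i.
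\end{equation}
Let all players except $k$ follow their strategies, and let $T_k<\infty$. Then \eqref{eq:poisson} holds for $i\neq k$, and Dynkin's formula gives
\[
\pi^k-\pi^j=\E_j\int_0^{\tau_k}(\ell-u_{X_t})\,dt .
\]
Averaging over all $j$ yields
\begin{equation}\label{eq:sub}
\pi^k-a_{n-1}=(T_k-1)\ell-U_k,
\end{equation}
where $U_k=\frac1n\sum_j\E_j\int_0^{\tau_k}u_{X_t}\,dt$. This term involves only the $u_i$ with $i\neq k$, so it does not depend on how $k$ plays in the subgame. At the start of the game $u_i=0$ for all $i\neq k$, which proves (a).

(b) Without a deviation every player earns $a_{n-1}$. If all $T_k\leq1$, then \eqref{eq:dev} shows that no deviation is profitable. Conversely, let $T_k>1$ and let $k$ always defect. In each round she earns at least as much as each co-player, and in the first round strictly more. So $\pi^k>\bar\pi$.

If $T_k<\infty$, then \eqref{eq:dev} says $\pi^k-\bar\pi=T_k\ell$. Hence $\ell>0$, and $\pi^k>a_{n-1}$ by \eqref{eq:dev}. If $T_k=\infty$, the chain has a closed class that avoids $k$, and so a stationary distribution that vanishes at $k$. Averaging \eqref{eq:poisson} with respect to it gives $\ell=0$. Hence $\pi^k>\bar\pi=a_{n-1}$. In both cases the deviation is profitable.

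(c) By (b) we may assume that all $T_k\leq1$. The chain is then irreducible, with a positive stationary distribution $\mu$. We use the one-shot deviation principle \cite{mailath}: a profile of a discounted repeated game is subgame perfect if and only if no player gains, after any history, by changing her action in the next round only.

If $T_k=1$, then by \eqref{eq:sub} player $k$ is indifferent after every history. Let $T_k<1$. A one-shot deviation changes only $d_k$, so \eqref{eq:poisson} holds for all $i$, including $k$. Averaging with respect to $\mu$ gives $\ell=\sum_i\mu_id_i/\chi_i$. By \eqref{eq:sub}, the payoff $\pi^k$ is then strictly decreasing in $d_k$. So $k$ has no profitable one-shot deviation exactly when her strategy prescribes $d_k=0$ after every history.~\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:hit}}
Let $\nu_i=\mu_i|q_i|$ and $V=\diag(\nu)$. Let $P$ be the jump matrix, with $P_{ij}=q_{ij}/|q_i|$ and $P_{ii}=0$. Stationarity means $\nu^{\top}P=\nu^{\top}$. Put
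\[
\Lambda=-\diag(\mu)Q=V(I-P).
\]
This matrix has zero row and column sums, and its kernel is spanned by $\one$. It therefore maps $E=\one^\perp$ bijectively onto itself. For a matrix $A$, let $A_E$ be its compression to $E$, that is, its restriction to $E$ followed by the orthogonal projection onto $E$.

\emph{Step 1: a trace formula.} Let $m^k=(\E_j\tau_k)_j$. For $j\neq k$ we have $(Qm^k)_j=-1$. Since the entries of $\Lambda m^k$ sum to zero, $\Lambda m^k=\mu-e_k$. With $\bar e_k=e_k-\one/n\in E$ and $m^k_k=0$, we get
\[
T_k=-\bar e_k^{\top}m^k=\bar e_k^{\top}\Lambda_E^{-1}(e_k-\mu).
\]
Now $\sum_k\bar e_k=0$, so in the sum over $k$ we may replace $\mu$ by $\one/n$. Also $\sum_k\bar e_k\bar e_k^{\top}$ is the projection onto $E$. Hence
\begin{equation}\label{eq:trace}
\sum_kT_k=\tr\Lambda_E^{-1}.
\end{equation}
If the chain is reversible, $\Lambda_E$ is symmetric and positive definite with trace $\sum_i\nu_i$. The Cauchy--Schwarz inequality for its $n-1$ eigenvalues then gives \eqref{eq:hitrev}.

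\emph{Step 2: splitting the symmetric part.} In the general case define
\[
S=\Lambda+\Lambda^{\top},\quad H=\Lambda^{\top}V^{-1}\Lambda,\quad M=V-P^{\top}VP.
\]
Expanding $H=(I-P)^{\top}V(I-P)$ shows that $S=H+M$. From $\nu^{\top}P=\nu^{\top}$ we obtain
\begin{align*}
x^{\top}Sx&=\sum_{i,j}\nu_iP_{ij}(x_i-x_j)^2\leq4\,x^{\top}Vx,\\
x^{\top}Mx&=\sum_i\nu_i\Big[\sum_jP_{ij}x_j^2-\Big(\sum_jP_{ij}x_j\Big)^2\Big]\geq0.
\end{align*}
Neither $x^{\top}Sx$ nor $x^{\top}Mx$ changes when a multiple of $\one$ is added to $x$. Both $H_E$ and $S_E$ are positive definite.

\emph{Step 3: a determinant bound.} Let $\xi_1\geq\dots\geq\xi_{n-1}$ be the eigenvalues of $S_E^{-1}M_E$, which lie in $[0,1)$. Let $\zeta_1\geq\dots\geq\zeta_n=0$ be those of $(4V)^{-1}M$. We claim that $\xi_t\geq\zeta_t$ for $t\leq n-1$. This is clear if $\zeta_t=0$. Otherwise there is a $t$-dimensional subspace on which
\[
x^{\top}Mx\geq4\zeta_t\,x^{\top}Vx\geq\zeta_t\,x^{\top}Sx.
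\]
This subspace does not contain $\one$, because $M\one=0$. Its projection onto $E$ thus has dimension $t$, and $x^{\top}Mx\geq\zeta_tx^{\top}Sx$ holds there too. The Courant--Fischer theorem proves the claim.

The matrix $V-M/4=(3V+P^{\top}VP)/4$ is positive definite, and the mean of its eigenvalues is
\[
\tilde\nu=\frac{1}{4n}\sum_i\nu_i(3+\gamma_i)\leq\bar\nu:=\frac1n\sum_i\nu_i.
\]
The claim and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:det}
\begin{aligned}
\frac{\det H_E}{\det S_E}=\prod_{t=1}^{n-1}(1-\xi_t)&\leq\prod_{t=1}^{n}(1-\zeta_t)\\
&=\frac{\det(V-M/4)}{\det V}\leq\frac{\tilde\nu^{\,n}}{\det V}.
\end{aligned}
\end{equation}

\emph{Step 4: from the determinant to the trace.} Since $\Lambda$ maps into $E$, we have $H_E=\Lambda_E^{\top}(V^{-1})_E\Lambda_E$. Cramer's rule, applied to $V^{-1}$ in an orthonormal basis that contains $\one/\sqrt n$, gives $\det(V^{-1})_E=\bar\nu/\det V$. Consider the positive definite matrix
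\[
G=\Lambda_E^{-1}S_E\Lambda_E^{-\top}=\Lambda_E^{-1}+\Lambda_E^{-\top}.
\]
By \eqref{eq:det},
\[
\det G=\frac{\det S_E}{\det H_E}\cdot\frac{\bar\nu}{\det V}\geq\frac{\bar\nu}{\tilde\nu^{\,n}}\geq\tilde\nu^{-(n-1)}.
\]
Therefore $2\tr\Lambda_E^{-1}=\tr G\geq(n-1)(\det G)^{1/(n-1)}\geq(n-1)/\tilde\nu$. Together with \eqref{eq:trace}, this is \eqref{eq:hit}.~\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:main}}
By Theorem \ref{thm:eq}, the given equilibrium has all $T_k\leq1$, so its chain is irreducible. By Lemma \ref{lem:nice} and Remark \ref{rem:uniform}, a uniform equilibrium exists whenever \eqref{eq:feas} holds for some equal rates that are at least $(n-1)/n$.

(b) By \eqref{eq:hitrev}, some player has $|q_i|\geq(n-1)^2/n$. Proposition \ref{prop:sym} turns her rates into equal rates of the required size.

(a) Put $K=2-2/n$. By \eqref{eq:hit}, some player $i$ has $|q_i|(3+\gamma_i)\geq2(n-1)$. Let $\chi$ be her constant in \eqref{eq:feas}, and set
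\[
\kappa=\frac{|q_i|}{n-1},\qquad\omega=\max_{j\neq i}\frac{q_{ij}}{|q_i|},\qquad\lambda=\frac{n-1}{n\kappa}.
\]
Since $\gamma_i\leq\omega\leq1$, we have $\kappa(3+\omega)\geq2$, and so
\begin{equation}\label{eq:lambda}
\lambda\leq\Big(1-\frac1n\Big)\frac{3+\omega}{2}\leq K.
\end{equation}
By Proposition \ref{prop:sym}, the equal rates $\kappa$ satisfy \eqref{eq:feas} with $\chi$ and $N$. If $\lambda\leq1$ we are done. Let $\lambda>1$. We show that the equal rates $\lambda\kappa=(n-1)/n$ satisfy \eqref{eq:feas} with $\chi$ and $KN$.

Consider first $\rho^D$. We know that $1\leq\chi(z\kappa\Delta_z+L_z)\leq N$, and both summands are nonnegative. Hence
\[
1\leq\chi(z\lambda\kappa\Delta_z+L_z)\leq\lambda N\leq KN.
\]

Next consider $\rho^C$, which vanishes at full cooperation. For $1\leq m\leq n-1$ cooperators in total, put $Y=(n-m)\kappa\Delta_m$. The new value of $\rho^C$ is $\lambda Y-L_m$. Feasibility of the equal rates $\kappa$ gives
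\begin{equation}\label{eq:one}
0\leq\chi(Y-L_m)\leq N-1,
\end{equation}
so the new value is nonnegative. To bound it from above we return to the original rates of player $i$. Choose a set $Z$ of $m$ co-players that contains one with the largest rate. Then $q_i(Z)\Delta_m\geq\omega|q_i|\Delta_m\geq\omega Y$, and $\chi\rho^D(Z)\leq N$ implies
\begin{equation}\label{eq:two}
\chi(\omega Y+L_m)\leq N.
\end{equation}
With $t=(\lambda-1)/(1+\omega)>0$ we have the identity
\[
\lambda Y-L_m=(1+t)(Y-L_m)+t(\omega Y+L_m).
\]
So \eqref{eq:one} and \eqref{eq:two} give $\chi(\lambda Y-L_m)\leq(1+2t)N-1$. Finally, by \eqref{eq:lambda},
\[
1+2t=\frac{2\lambda-1+\omega}{1+\omega}\leq2-\frac{3+\omega}{n(1+\omega)}\leq K.
\]
This proves (a).

(c) The snowdrift game is covered by Proposition \ref{prop:snow}. In the linear public goods game, Proposition \ref{prop:pgg} and \eqref{eq:alpha} give
\[
\frac{\Neq}{N^*}=\frac{(n-2+\theta)(1-\alpha)}{n\theta-1},\quad
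\frac{n\theta-1}{1-\alpha}=\theta\sum_{j=0}^{n-1}\frac{1-\alpha^j}{1-\alpha}.
\]
As $r\downarrow1$ we have $\theta\to1/n$ and $\alpha\to1$. The second expression tends to $(n-1)/2$, and $n-2+\theta$ tends to $(n-1)^2/n$. The ratio therefore tends to $2(n-1)/n$.~\hfill\qedsymbol

\section{Final remarks}\label{sec:final}
A player who wants to enforce a generous slope in a short game loses nothing by treating her co-players alike. A group that wants its ZD strategies to form a cooperative equilibrium can do better with a directed network. When full cooperation is efficient, the gain in the expected number of rounds is at most the factor $2-2/n$, and the linear public goods game approaches this factor.

We have determined $N^*$ exactly only for the games of Examples \ref{ex:pgg} and \ref{ex:snow}. With concave benefits, the binding constraints in \eqref{eq:feas} can come from mixed groups of co-players, and the optimal network is unknown. Dilemmas that violate Assumption \ref{ass:eff}, such as the volunteer's dilemma, are not covered. It also remains open whether Theorem \ref{thm:main} holds for strategies that enforce linear relations with longer memory.

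\appendices
\section{Proof of Proposition \ref{prop:pgg}}
Put $\varepsilon=n\theta-1>0$. Since $L_{n-1}/\Delta_{n-1}=\varepsilon/n$, Lemma \ref{lem:nice} lets us write
\[
q_{ij}=\varepsilon/n+\beta_{ij},\qquad\beta_{ij}\geq0.
\]
We use $\beta_i(Z)$ and $|\beta_i|$ in the same way as for $q_i$, and set $\alpha_i=|\beta_i|/(|\beta_i|+\varepsilon)$.

\emph{Feasibility.} With $y=n-1-z$, the functions \eqref{eq:rho} become
\begin{align*}
\rho^C(Z)&=c\beta_i(Z^c)+y\theta c-(B_n-B_{n-y}),\\
\rho^D(Z)&=B_n-c+c\beta_i(Z)+z\theta c-B_z.
\end{align*}
All increments of $B$ are at most $\theta c$. So $\rho^D$ is nondecreasing in $Z$, with minimum $B_n-c$ and maximum $c(|\beta_i|+\varepsilon)$. Likewise $\rho^C$ is nondecreasing in $Z^c$, with minimum $0$ and maximum
\[
c|\beta_i|+(n-1)\theta c-(B_n-B_1)\leq\max\rho^D-\min\rho^D,
\]
where we used $B_{n-1}\leq B_n-B_1$. Hence \eqref{eq:feas} can be satisfied if and only if
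\begin{equation}\label{eq:pggfeas}
N\geq\frac{c(|\beta_i|+\varepsilon)}{B_n-c}=\frac{c\varepsilon}{(B_n-c)(1-\alpha_i)}.
\end{equation}
One can then take $\chi=1/(B_n-c)$, and this choice is forced when \eqref{eq:pggfeas} is an equality. By Remark \ref{rem:uniform}, equal rates give an equilibrium exactly when $\beta_{ij}\geq1-\theta$. Substituting in \eqref{eq:pggfeas} gives the value of $\Neq$, and shows that it is attained.

\emph{Incentives.} The chain jumps with rates $\beta_{ij}$, and in addition restarts at a uniformly chosen player at rate $\varepsilon$. Start it uniformly, and let $h_k\geq1/n$ be the probability that it visits $k$ before the first restart. The expected time until the earlier of these two events is $(1-h_k)/\varepsilon$. All $T_k$ are finite, and
\[
T_k=\frac{1-h_k}{\varepsilon}+(1-h_k)T_k,\quad\text{so}\quad T_k=\frac{1-h_k}{\varepsilon h_k}.
\]
Thus $T_k\leq1$ if and only if $h_k\geq1/(n\theta)$, and the cases of equality correspond.

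\emph{Lower bound and uniqueness.} Let $N_0$ be the value claimed for $N^*$ in \eqref{eq:pggN}, and take a cooperative ZD equilibrium with $N\leq N_0$. By \eqref{eq:pggfeas}, all $\alpha_i\leq\alpha$. Let $J$ be the number of jumps before the first restart, and let $R$ be the number of distinct players visited up to then. From $i$, a jump precedes a restart with probability $\alpha_i$. Therefore
\begin{align*}
\frac1\theta\leq\sum_kh_k=\E R&\leq\E\min\{J+1,n\}\\
&=\sum_{t=0}^{n-1}\Pr(J\geq t)\leq\sum_{t=0}^{n-1}\alpha^t=\frac1\theta.
\end{align*}
So equality holds throughout. The term $t=1$ gives $\alpha_i=\alpha$ for all $i$, and then $N=N_0$ by \eqref{eq:pggfeas}.

Moreover, $R=\min\{J+1,n\}$ almost surely. The digraph of the positive $\beta_{ij}$ thus has no directed cycle of length less than $n$, since going once around it and then restarting would give $R=J<n$. Every vertex has an outgoing edge, so there is a directed cycle, and it passes through all players. Any further edge would close a shorter cycle. The digraph is therefore this cycle, with $\beta_{ij}=\alpha\varepsilon/(1-\alpha)$ on its edges. As $\chi$ is forced, the cycle determines the strategies.

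\emph{Existence.} For any such cycle, \eqref{eq:pggfeas} holds at $N_0$ and $\E R=1/\theta$. By symmetry $h_k=1/(n\theta)$, so $T_k=1$ for all $k$. The profile is subgame perfect by Theorem \ref{thm:eq}. This proves $N^*=N_0$ and the count $(n-1)!$. For $n\geq3$ none of these profiles is uniform, and since $\Neq$ is attained, $N^*<\Neq$.

In the linear game $B_n-c=c\varepsilon$, so $N^*=1/(1-\alpha)$. At this value $N-1=|\beta_i|/\varepsilon$, and \eqref{eq:p} reduces to $p_{C,Z}=p_{D,Z}=\beta_i(Z)/|\beta_i|$. This is $1$ if the successor of $i$ cooperated and $0$ otherwise.~\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:none}}
Let $x_j\in[0,1]$ be the probability under $\mathbf{v}$ that player $j$ cooperates. Then $\pi^j=c(\frac rn\sum_ix_i-x_j)$. This linear map is invertible because $r\neq1$, so player $i$ enforces a nontrivial linear relation among $x_1,\dots,x_n$. By cooperating with constant probabilities, her co-players can realize every $(x_j)_{j\neq i}\in[0,1]^{n-1}$. The relation must therefore involve $x_i$, and it has the form
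\[
x_i=A_{i0}+\sum_{j\neq i}A_{ij}x_j.
\]
The right side ranges over an interval of length $\sum_{j\neq i}|A_{ij}|$. The left side lies in $(1-\delta)p_0+[0,\delta]$, where $p_0$ is her probability of cooperating in the first round. Hence $\sum_{j\neq i}|A_{ij}|\leq\delta$.

Consider the discrete walk on the players that moves from $i$ to $j\neq i$ with probability $|A_{ij}|$ and otherwise stops. Let $h_{ik}$ be the probability that it visits $k$ when started at $i$, with $h_{kk}=1$. It survives $t$ steps with probability at most $\delta^t$, and each step adds at most one new player. So
\begin{equation}\label{eq:range}
\sum_kh_{ik}\leq1+\delta+\dots+\delta^{n-1}<\frac nr,
\end{equation}
where the last inequality is $\delta<\alpha$.

Now let $x$ be the equilibrium vector, and suppose that $\mathcal{K}=\{k:x_k>0\}$ is not empty. Let a player $k\in\mathcal{K}$ switch to permanent defection, let $x'$ be the new vector, and put $y=(x-x')/x_k$. Then $y_k=1$ and $y_i=\sum_{j\neq i}A_{ij}y_j$ for $i\neq k$. Iterating this equation, which converges because $\delta<1$, gives $|y_i|\leq h_{ik}$. For $i\notin\mathcal{K}$ we have $y_i=-x_i'/x_k\leq0$.

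The deviation changes the payoff of $k$ by $cx_k(1-\frac rn\sum_iy_i)$, which cannot be positive. Hence $\sum_{i\in\mathcal{K}}h_{ik}\geq n/r$ for every $k\in\mathcal{K}$, and so $\sum_{i,k\in\mathcal{K}}h_{ik}\geq|\mathcal{K}|\,n/r$. This contradicts \eqref{eq:range} summed over $i\in\mathcal{K}$. Thus $x=0$.~\hfill\qedsymbol

\section{Proof of Proposition \ref{prop:snow}}
Here $\rho^D(\{j\})=cq_{ij}$ and $\rho^C(\emptyset)=c|q_i|$. For every nice ZD strategy, \eqref{eq:feas} gives $\chi cq_{ij}\geq1$ for all $j\neq i$, and
\[
N-1\geq\chi c|q_i|\geq n-1.
\]
So $N\geq n$, and $N=n$ forces equal rates, hence equal weights.

Conversely, take the equal rates $\kappa=b/c-1/n$ and $\chi=1/(c\kappa)$. These correspond to the slope $1-c/(b(n-1))$, whose threshold was computed in \cite{gc}. For all $Z$ we get $\chi\rho^D(Z)=1$ and $\chi\rho^C(Z)=(n-1-z)/(z+1)$, so \eqref{eq:feas} holds with $N=n$. Since $\kappa>(n-1)/n$, the uniform profile is an equilibrium by Remark \ref{rem:uniform}.~\hfill\qedsymbol

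\end{document}
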